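# Lower bounds for piecewise polynomial quantile regression trees when the conditional density is unbounded

Claude

*Autonomous unpublished manuscript*

The consistency theorem of Chaudhuri and Loh (2002) for quantile regression trees assumes that the conditional density of the response is bounded below and above near the target quantile. We show that the upper bound cannot be dropped, and we determine how much is lost without it. Suppose that polynomials of degree $m\ge1$ are fitted to a quantile function of Hölder smoothness $s\in(m,m+1]$, on cells that satisfy the eigenvalue condition of that paper. If there are $d\ge2$ covariates with a density bounded away from zero and infinity, the worst-case exponent of the bias is exactly $s(m+1)/(2m+1)$ instead of $s$. For $s=m+1$, and for all but finitely many other $s$, one fixed distribution attains this exponent. Under it, derivative estimates of order above the exponent diverge on all rectangular partitions that satisfy the conditions of Chaudhuri and Loh. For $d=2$ and $m\ge6$, a Gaussian model with polynomial mean and standard deviation makes the derivative estimates inconsistent on all polyhedral partitions that satisfy those conditions. Nothing is lost when $d=1$, and a modified fit restores the exponent $s$ in every dimension.

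*Keywords:* derivative estimate; heteroscedasticity; lower bound; piecewise polynomial estimates; Remez inequality; tree-structured regression; uniform consistency

## 1. Introduction

For $0<\alpha<1$, let $g(x)$ be the conditional $\alpha$th quantile of a response $Y$ given a covariate vector $X=x$. One of the main reasons for estimating $g$ is that the spread of the response may change greatly over the covariate space. The usual nonparametric estimates fit a polynomial to the data in a small region by minimizing the check loss. The coefficients of the polynomial then estimate the derivatives of $g$.

The large-sample theory of these estimates is well developed. For kernel windows, see Chaudhuri (1991), Kong *et al.* (2010) and Guerre and Sabbah (2012). For series and partitioning estimates, see Belloni *et al.* (2019) and Cattaneo *et al.* (2024). Chaudhuri and Loh (2002) allowed the regions to be the terminal nodes of a data-dependent tree, and proved uniform consistency for $g$ and all its derivatives up to the degree of the polynomial.

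These results assume that the conditional density of $Y$ near $g(x)$ is bounded away from both zero and infinity. The lower bound ensures that the data carry information about the quantile. The upper bound only forbids some of the data to be very precise, and one might expect it to be removable.

Several earlier results bear on this question. Steinwart and Christmann (2011) showed that a lower bound alone controls the estimation error by the square root of the excess check loss. This allows a bias as large as the square root of the approximation error. Angrist *et al.* (2006) showed that misspecified quantile regression is a least-squares approximation weighted by conditional densities. Kane *et al.* (2017) noted that univariate $L_1$ polynomial fits lose, in the uniform norm, a factor depending on the degree. None of these results shows that an upper bound on the density is needed for consistency or for the optimal rate, and we know of none that does. The inconsistency of trees found by Cattaneo *et al.* (2022) comes from cells with few observations, which are excluded here.

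Our aim is to show that the upper bound is needed and to find the exact cost of omitting it. Let the degree be $m\ge1$, let $g$ have smoothness $s\in(m,m+1]$, and let $d\ge2$ covariates have a density bounded away from zero and infinity. On a well-conditioned cell of diameter $\delta$, the familiar bias bound $\delta^s$ must be replaced by

$$\delta^{\,s(m+1)/(2m+1)},$$

and this exponent cannot be improved. The examples are obtained from an ordinary Gaussian model by making some of the errors smaller. For instance, if a cubic is fitted by piecewise quadratics on a slowly refined grid, shrinking the errors on one thin set makes an estimated second derivative diverge like $\delta^{-1/5}$. The loss is due to the method of fitting, since another fit on the same cells has bias of order $\delta^s$.

The exponent has a simple informal explanation. Suppose that the approximation error on a cell is $b$ and that the data are almost noiseless on a strip of relative width $w$. Improving the fit on the strip by an amount of order $b$ reduces the loss by about $wb$. This may require a polynomial of size $b/w^m$ on the rest of the cell, where the loss is only quadratic. The gain $wb$ and the cost $(b/w^m)^2$ balance when $b/w^m=b^{(m+1)/(2m+1)}$.

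Section 2 states the upper and lower bounds, including versions for continuous scale functions and for general covariate distributions. Section 3 presents a polynomial example that covers oblique splits as well. The proofs are in Appendix A, and the modified fit is in Appendix B.

## 2. The estimates and their large-sample behaviour without an upper bound on the density

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of $(X,Y)$, with $X$ in $C=(0,1]^d$. Fix integers $m\ge1$ and $M\ge2d$ and a number $s\in(m,m+1]$. We assume throughout that the partial derivatives of $g$ of order $m$ exist and are Hölder continuous on $C$ with exponent $s-m$. Polynomials have degree at most $m$ unless we say otherwise. For a multi-index $u$, write $[u]=u_1+\dots+u_d$.

A *cell* is a subset $t$ of $C$, of positive diameter $\delta(t)$, that is an intersection of at most $M$ open or closed half-spaces. Let $N_t$ and $\bar X_t$ be the number and the average of the $X_i$ in $t$, and put

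$$\zeta_t=(\log n/N_t)^{1/2},\qquad \|f\|_t=\sup_{x\in t}|f(x)|.$$

Let $\Gamma_t(x)$ be the vector with components $(u!)^{-1}\delta(t)^{-[u]}(x-\bar X_t)^u$, $[u]\le m$, and let $q$ be its dimension. Denote by $\lambda_t$ the smallest eigenvalue of $N_t^{-1}\sum_{X_i\in t}\Gamma_t(X_i)\Gamma_t(X_i)^{\mathrm T}$, and by $g_t$ the Taylor polynomial of $g$ at $\bar X_t$.

With $\rho(v)=v(\alpha-1\{v<0\})$, the estimate on $t$ is a polynomial $\hat P_t$ that minimizes

$$\sum_{X_i\in t}\rho\{Y_i-P(X_i)\}.\tag{1}$$

Our results hold for every choice of minimizer.

Let $T_n$ be a finite partition of $C$ into cells, which may depend on the data in any way. Chaudhuri and Loh (2002) impose the following conditions.

**Condition 1.** $\max_{t\in T_n}\delta(t)^{-m}\|g-g_t\|_t\to0$ *in probability.*

**Condition 2.** $\max_{t\in T_n}\delta(t)^{-m}\zeta_t\to0$ *in probability.*

**Condition 3.** $1/\min_{t\in T_n}\lambda_t$ *is bounded in probability.*

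**Condition 4.** *For some $\epsilon>0$, the conditional density $f(y|x)$ is, on the set where $|y-g(x)|<\epsilon$,* (a) *bounded away from zero and* (b) *bounded above.*

Their conclusion is that $\max_{t\in T_n}\|D^u(\hat P_t-g)\|_t\to0$ in probability for all $[u]\le m$.

We replace Condition 4 as follows. Let $\psi(x,v)=\Pr\{Y\le g(x)+v\mid X=x\}-\alpha$, and fix $\beta\in[0,1]$. The notation $A\lesssim B$ means that $A$ is at most a constant multiple of $B$, and $A\asymp B$ means that $A\lesssim B\lesssim A$. Constants may depend on the fixed parameters, including those in the conditions, but not on $n$, the data or the cell.

**Condition 5.** *For almost every $x$, the function $\psi(x,\cdot)$ is continuous and $|\psi(x,v)|\gtrsim\min(1,|v|)$ for all $v$.*

**Condition 6.** *Either $\beta=0$, or there is a function $\sigma:C\to(0,1]$, Hölder continuous with exponent $\beta$, such that $|\psi(x,v)|\asymp\min\{1,|v|/\sigma(x)\}$.*

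Condition 5 follows from Condition 4(a). Condition 6 is empty when $\beta=0$, which is the main case. When $\beta>0$, it says that the scale of the errors varies continuously, although it may approach zero.

For $0\le\gamma\le1$, define

$$s_\gamma=\frac{(m+\gamma)s+m\beta}{2m+\gamma}.$$

Thus $s_0=(s+\beta)/2<s_1<s$, and $s_1=s(m+1)/(2m+1)$ when $\beta=0$.

**Theorem 1.** *Assume Conditions 5 and 6. For each $\lambda>0$ there is $c>0$ such that, with probability at least $1-2/n$, all cells with $\lambda_t\ge\lambda$ and $\zeta_t\le c$ satisfy*

$$\|D^u(\hat P_t-g)\|_t\lesssim\delta(t)^{-[u]}\{\delta(t)^r+\zeta_t\},\qquad[u]\le m.\tag{2}$$

*Here one may take*

(a) *$r=s_0$, whatever the distribution of $X$;*

(b) *$r=s_1$, if $X$ has a density bounded away from zero and infinity on $C$;*

(c) *$r=s$, if $d=1$ or if Condition 4(b) holds.*

For $\beta=0$, part (a) is a uniform version of the square-root bound mentioned in Section 1. Part (c) under Condition 4(b) is the classical bound. Our main result is that the exponents in (a) and (b) are the best possible when $d\ge2$.

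All our examples have the following form. Let $Z$ be normal with variance one, shifted so that its $\alpha$th quantile is zero. Fix $\pi\in(0,1]$ and a function $\sigma$ with $0<\sigma\le1$ almost everywhere. Given $X$, let $S$ equal $\sigma(X)$ with probability $\pi$ and $1$ otherwise. Take $Z$ independent of $(X,S)$ and set

$$Y=g(X)+SZ.\tag{3}$$

Every error in (3) is at most as large as in the model $Y=g(X)+Z$, which satisfies Condition 4. Condition 5 always holds, and Condition 6 holds if $\sigma$ is positive and Hölder continuous with exponent $\beta$. If $\pi=1$, (3) is a heteroscedastic Gaussian model. If $\pi<1$, it satisfies Condition 4(a) as stated, so that only Condition 4(b) can fail.

For $d\ge2$, $0<\gamma\le1$ and $0<\eta<1$, we define the *cusp model*. The covariate has density $\gamma x_1^{\gamma-1}$ on $C$, so it is uniform when $\gamma=1$. Put

$$\theta=1+\frac{s-\beta}{2m+\gamma},$$

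and let $D(x)$ be the distance from $x_1$ to the interval $[(1-\eta)x_2^\theta,\,x_2^\theta]$. In (3), take

$$g(x)=x_2^s,\qquad\sigma(x)=\max\{x_2^{s+1},D(x)^\beta\},$$

with the convention $0^0=0$ in this formula. Conditions 5 and 6 hold. When $\beta=0$, the errors are altered only on the thin cusp where $D=0$.

We shall require that

$$s\ne i\theta+j\quad\text{for all integers }1\le i<m,\ \ 0\le j\le m-i.\tag{4}$$

This is no restriction when $m=1$. In general, it excludes finitely many values of any one of $s,\beta,\gamma$ when the other two are fixed. It holds for $s=m+1$, $\gamma=1$ and $\beta\in\{0,1\}$, because $2m+1$ is coprime to both $m$ and $m+1$.

Write $\partial_1=\partial/\partial x_1$. A *corner box* is a cell $(0,h_1]\times\dots\times(0,h_d]$, possibly with some of its upper faces removed.

**Theorem 2.** *Let $d\ge2$, assume* (4)*, and consider the cusp model with a sufficiently small fixed $\eta$. For each $\lambda>0$ there is $c>0$ such that the following holds with probability at least $1-2/n$. Every corner box $t$ with*

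$$\lambda_t\ge\lambda,\qquad\delta(t)\le c,\qquad\zeta_t\le c\,\delta(t)^{s_\gamma-\beta}$$

*satisfies, at every $x\in t$ with $x_1\ge h_1/2$,*

$$|\partial_1^j(\hat P_t-g)(x)|\gtrsim\delta(t)^{s_\gamma-j},\qquad j=0,1,\dots,m.\tag{5}$$

**Corollary 1.** *In the setting of Theorem 2, let the partitions $T_n$ consist of axis-parallel boxes and satisfy Conditions 1–3. If $s_\gamma\le j\le m$, then $\max_{t\in T_n}\|\partial_1^j(\hat P_t-g)\|_t$ does not tend to zero in probability. If $s_\gamma<j\le m$, it tends to infinity in probability.*

Apply Theorem 2 to corner cubes that shrink slowly enough for $\zeta_t$ to be negligible. Taking $\gamma=1$ shows that $s_1$ cannot be replaced by a larger number in Theorem 1(b). This remains true if (4) fails, since we can then use a slightly larger $s$ or, when $s=m+1$, a slightly larger $\beta$. Letting $\gamma\downarrow0$ shows the same for $s_0$ in Theorem 1(a).

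In particular, in the setting of Theorem 1(b), on shrinking partitions that satisfy Conditions 2 and 3, the derivative estimates of order below $s_1$ are uniformly consistent. When $d\ge2$ and (4) holds with $\gamma=1$, these are the only orders for which consistency can be guaranteed.

For uniform $X$ and the polynomial $g(x)=x_2^{m+1}$, the exponents are as follows.

| Degree $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Exponent under Condition 4 | 2 | 3 | 4 | 5 |
| $s_1$ for a Lipschitz scale ($\beta=1$) | 5/3 | 11/5 | 19/7 | 29/9 |
| $s_1$ for an arbitrary scale ($\beta=0$) | 4/3 | 9/5 | 16/7 | 25/9 |

The highest derivative therefore diverges for every $m\ge2$, and for every $m\ge3$ even with a Lipschitz scale function. For $m=1$ and $\beta=0$, the gradient diverges when $s<3/2$.

The next result shows that smaller cells cannot recover the lost rate. Let $\hat g_K$ be the estimate on the regular grid of $K^d$ cubes, and let $K_n=(n/\log^2n)^{1/d}$.

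**Theorem 3.** *In the setting of Theorem 2 with $\gamma=1$, with probability tending to one,*

$$\min_{1\le K\le K_n}\ \sup_{x\in C}|\hat g_K(x)-g(x)|\asymp\Big(\frac{\log n}{n}\Big)^{s_1/(2s_1+d)}.$$

The minimum may be taken with knowledge of both the data and $g$. For the noisier model $Y=g(X)+Z$, Theorem 1(c) gives the faster rate $(\log n/n)^{s/(2s+d)}$, which is the optimal rate of Stone (1982). The fit in Appendix B attains that rate in both models.

A local polynomial estimate with a uniform kernel on cubes is the fit (1) evaluated at the centre of a cube. Hence (5) also applies to it, at the point whose window is a corner cube.

The effect need not be confined to one cell. Take $s=m+1$, $\beta=0$ and $\gamma=1$, and for a given $K$ repeat $\sigma$ periodically with period $1/K$ in each coordinate. Translating $x_2^{m+1}$ changes it by a polynomial of degree at most $m$, which the fit reproduces exactly. The proof of Theorem 2 therefore applies to every cell of the grid, under the same requirements on $\lambda_t$, $\delta(t)$ and $\zeta_t$. For this distribution, which depends on $K$, (5) holds on half of $C$.

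## 3. Example: A polynomial model in which every partition fails

Corollary 1 concerns rectangular cells, and the scale function of the cusp model is not smooth. Both restrictions can be removed when the degree is high enough. Let $X=(X^{(1)},X^{(2)})$ be uniform on the unit square, and consider

$$Y=(X^{(2)})^{m+1}+\{X^{(1)}-(X^{(2)})^2\}^2Z.$$

Every conditional quantile function of this Gaussian model is a polynomial. The noise vanishes along a parabola, which has probability zero. More generally, we allow any $\pi\in(0,1]$ in (3), with

$$g(x)=x_2^{m+1},\qquad\sigma(x)=(x_1-x_2^2)^2.\tag{6}$$

**Theorem 4.** *Let $d=2$ and $m\ge6$, let $X$ be uniform, and let $Y$ follow* (3) *and* (6)*. There is $c_m>0$, depending only on $m$, such that every sequence of partitions $T_n$ satisfying Conditions 1–3 has*

$$\Pr\Big\{\max_{t\in T_n}\max_{[u]\le m}\|D^u(\hat P_t-g)\|_t>c_m\Big\}\to1.$$

Such partitions exist. Regular grids satisfy Conditions 1–3 when $K\to\infty$ and $K^{2m+2}\log n/n\to0$.

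The reason for the failure is that, for every $a$, the polynomial

$$P^*(x)=x_2^{m+1}+(x_2-a)^{m-1}(x_1-x_2^2)\tag{7}$$

has degree $m$ and agrees with $g$ on the parabola, although its $m$th derivatives are wrong. On a small cell containing a substantial arc of the parabola, the check loss prefers it to every polynomial with nearly correct derivatives. Condition 3 forces some cell to contain such an arc.

Theorem 4 thus covers any splitting and pruning rule whose output satisfies Conditions 1–3, even a rule that knows the distribution. For $m\le5$, we have proved failure on all such partitions only when their cells are rectangular. We have not studied the size of the effect in finite samples.

## Appendix A. Proofs of Theorems 1–4

We first establish four propositions. Write $\Pr_t$ and $E_t$ for probability and expectation given $X\in t$, and $\widehat{\Pr}_t$ and $\hat E_t$ for their empirical versions. Put

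$$R_t(P)=E_t[\rho\{Y-P(X)\}-\rho\{Y-g(X)\}],$$

and define $\hat R_t$ in the same way using $\hat E_t$. We abbreviate $\delta(t)$ to $\delta$, and write $|A|$ for the Lebesgue measure of a set $A$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $t\subset\mathbb R^d$ is a convex body, $A\subset t$ has positive measure and $Q$ has degree at most $k$, then

$$\|Q\|_t\le(4d|t|/|A|)^k\|Q\|_A.\tag{8}$$

**Proposition 1.** *There are $c>0$ and an event $\Omega_n$ of probability at least $1-2/n$ on which the following hold for all polynomials $P,W$ and all intersections $t\subset C$ of at most $M+2d$ half-spaces.*

(a) *If one of $N_t$ and $n\Pr(X\in t)$ is at least $c^{-2}\log n$, their ratio lies in $[1/2,2]$.*

(b) *If $\zeta_t\le c$, then $|\widehat{\Pr}_t(A)-\Pr_t(A)|\lesssim\zeta_t$ when $A$ is $\{W(X)>0\}$, $\{Y\le P(X)\}$ or their intersection.*

(c) *If $\zeta_t\le c$, then*

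$$|(\hat R_t-R_t)(P+W)-(\hat R_t-R_t)(P)|\lesssim\zeta_t\|W\|_t.\tag{9}$$

*If Condition 5 also holds, then*

$$|E_t[W(X)\,\psi\{X,\hat P_t(X)-g(X)\}]|\lesssim\zeta_t\|W\|_t.\tag{10}$$

**Proof.** Consider the intersections of at most $M+2d+2$ sets of the form $\{(x,y):P(x)+vy>0\}$ or $\{(x,y):P(x)+vy\ge0\}$, with $v$ real. They form a Vapnik–Chervonenkis class (Dudley 1978, Section 7). Let $\mu$ be the law of $(X,Y)$ and $\mu_n$ the empirical law. The relative deviation inequalities for such classes (Boucheron *et al.* 2005, Theorem 5.1) give, with probability at least $1-2/n$,

$$|\mu_n(A)-\mu(A)|\lesssim[\max\{\mu_n(A),\mu(A)\}\log n/n]^{1/2}$$

for all $A$ in the class. Call this event $\Omega_n$. Taking $A=t\times\mathbb R$ gives (a). If $\zeta_t\le c$, it follows that $|\mu_n(A)-\mu(A)|\lesssim\zeta_tN_t/n$ for all members $A\subset t\times\mathbb R$ of the class. This gives (b).

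On $t$ we have $W=\int_0^{\|W\|_t}(1\{W>v\}-1\{-W>v\})\,dv$. Hence (b) implies

$$|(\hat E_t-E_t)[W(X)(1\{Y\le P(X)\}-\alpha)]|\lesssim\zeta_t\|W\|_t.$$

Now (9) follows from the identity

$$\rho(y-P-W)-\rho(y-P)=\int_0^1W\,(1\{y\le P+vW\}-\alpha)\,dv.$$

Since $\hat P_t$ minimizes $\hat R_t$, (9) gives $R_t(\hat P_t)-R_t(\hat P_t+vW)\lesssim|v|\zeta_t\|W\|_t$. Divide by $|v|$ and let $v\to0$ from each side. The continuity of $\psi(x,\cdot)$ yields (10). □

The second inequality in the next proposition follows an argument of Chaudhuri and Loh (2002, proof of Proposition 2).

**Proposition 2.** *Let $t$ be a cell with $\lambda_t\ge\lambda>0$, and put $\kappa=\lambda/(4q)$. Every non-zero polynomial $Q$ satisfies*

$$\|D^uQ\|_t\le(q/\lambda)^{1/2}\delta^{-[u]}\|Q\|_t,\qquad\widehat{\Pr}_t\{|Q(X)|>\kappa\|Q\|_t\}\ge3\kappa.\tag{11}$$

*On $\Omega_n$, if $\zeta_t$ is small enough, then also $\Pr_t\{|Q(X)|>\kappa\|Q\|_t\}\ge\kappa$.*

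*Further, $\|e^{\mathrm T}(x-\bar X_t)\|_t\ge\lambda^{1/2}\delta$ for every unit vector $e$. In particular, if $t$ is a box, its sides are at least $\lambda^{1/2}\delta$, and if $d=2$, then $|t|\ge\lambda^{1/2}\delta^2/2$.*

**Proof.** Write $Q=\Theta^{\mathrm T}\Gamma_t$. Since $\bar X_t\in t$, the components of $\Gamma_t$ are bounded by one on $t$. Therefore

$$\|D^uQ\|_t\le q^{1/2}\delta^{-[u]}|\Theta|,\qquad\lambda|\Theta|^2\le\hat E_tQ^2\le\|Q\|_t^2.$$

These give the first part of (11). They also give

$$4\kappa\le\hat E_tQ^2/\|Q\|_t^2\le\kappa^2+\widehat{\Pr}_t\{|Q(X)|>\kappa\|Q\|_t\}.$$

The second part follows because $\kappa\le1$, and Proposition 1(b) transfers it to $\Pr_t$.

The polynomial $e^{\mathrm T}(x-\bar X_t)/\delta$ has $|\Theta|=1$, so its norm is at least $\lambda^{1/2}$. Finally, the area of a planar convex set is at least half the product of its diameter and its width in the perpendicular direction. □

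For the cusp model we use rescaled coordinates $(z,y,w)\in(0,\infty)\times(0,1]\times(0,1]^{d-2}$. Put

$$d\nu=\gamma z^{\gamma-1}\,dz\,dy\,dw,\qquad\mathcal E=\{(1-\eta)y^\theta\le z\le y^\theta\}.$$

For a polynomial $p(z,y,w)$, let $|p|$ be the Euclidean norm of its coefficients and $a(p)$ the coefficient of $z^m$. Define

$$J(p)=\pi\int_{\mathcal E}\rho(y^s-p)\,d\nu.$$

This function is convex and tends to infinity as $|p|\to\infty$. The next result says that the best fit on the cusp must use the monomial $z^m$. Its proof uses the classical sign-change argument for Chebyshev systems; see Karlin and Studden (1966).

**Proposition 3.** *If* (4) *holds and $\eta$ is small enough, then $\min_pJ(p)<\min_{a(p)=0}J(p)$.*

**Proof.** A non-zero linear combination of $k+1$ distinct real powers of $y$ has at most $k$ zeros in $(0,\infty)$, counted with multiplicity. This follows by induction from Rolle's theorem.

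Let $\Lambda$ be the set of numbers $i\theta+j$ with $0\le i<m$ and $0\le j\le m-i$, and let $k$ be its cardinality. Since $\theta>1$, we have $m\theta\notin\Lambda$. By (4) and the inequality $s>m$, we also have $s\notin\Lambda$. Let $V_0$ be the span of the powers of $y$ with exponents in $\Lambda$, and let $V_1$ be spanned by $V_0$ and $y^{m\theta}$. Put

$$J_0(f)=\int_0^1\rho\{y^s-f(y)\}\,y^{\gamma\theta}\,dy.$$

We claim that $\min_{V_1}J_0<\min_{V_0}J_0$. Otherwise, some $f_0\in V_0$ minimizes $J_0$ over $V_1$. The function $y^s-f_0(y)$ has at most $k$ positive zeros, so we may differentiate under the integral to obtain

$$\int_0^1[\alpha-1\{y^s<f_0(y)\}]\,f(y)\,y^{\gamma\theta}\,dy=0\qquad\text{for all }f\in V_1.$$

The factor in square brackets changes sign at $l\le k$ points of $(0,1)$. Choose $l+1$ of the $k+1$ powers that span $V_1$, and a non-zero combination $f$ of them that vanishes at these points. These zeros are simple, and $f$ has no other positive zeros. The integrand is then non-zero and of one sign almost everywhere. This contradiction proves the claim.

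The substitution $z=\xi y^\theta$ gives

$$J(p)=c_\eta\,E\int_0^1\rho\{y^s-p(\xi y^\theta,y,w)\}\,y^{\gamma\theta}\,dy,\qquad c_\eta=\pi\{1-(1-\eta)^\gamma\},$$

where $\xi$ has density proportional to $\xi^{\gamma-1}$ on $[1-\eta,1]$ and $w$ is uniform. If $a(p)=0$, the function $y\mapsto Ep(\xi y^\theta,y,w)$ belongs to $V_0$. Jensen's inequality then gives $J(p)/c_\eta\ge\min_{V_0}J_0$ for every $\eta$.

On the other hand, choose a polynomial $p_1(z,y)$ such that $p_1(y^\theta,y)$ minimizes $J_0$ over $V_1$. Then $J(p_1)/c_\eta\to\min_{V_1}J_0$ as $\eta\to0$, and the result follows. □

For an interval $I\subset(0,1]$, let $\mathcal A(I)=\{(y^2,y):y\in I\}$.

**Proposition 4.** *Let $d=2$. Every finite partition of $C$ into cells with $\lambda_t\ge\lambda$ has a cell $t$ that contains an arc $\mathcal A(I)$ with $|I|\ge\epsilon\,\delta(t)$. Here $\epsilon>0$ depends only on $\lambda$ and $M$.*

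**Proof.** Fix $I$, and consider the cells of diameter at least $|I|$ that meet $\mathcal A(I)$. Shrink each one, about one of its points on the arc, until its diameter is $|I|$. The resulting sets are disjoint and lie in a disc of radius $4|I|$. By Proposition 2, each has area at least $\lambda^{1/2}|I|^2/2$. Their number is therefore bounded in terms of $\lambda$.

The set of $y$ for which $(y^2,y)$ lies in a given half-plane is an interval or the complement of an interval. Thus each cell meets the parabola in at most $M+1$ arcs. The cells just considered consequently meet $\mathcal A(I)$ in at most $k=k(\lambda,M)$ arcs in all.

Put $A=3(k+1)$ and $\epsilon=1/(2kA)$, and suppose that the assertion is false. Call $I$ *fine* if all cells meeting $\mathcal A(I)$ have diameter at most $A|I|$. The interval $(0,1]$ is fine.

If $I$ is fine, the cells of diameter at least $|I|$ account for at most $k$ subintervals of $I$, of total length at most $k\epsilon A|I|=|I|/2$. The remainder contains an interval $I'$ of length $|I|/A$. All cells meeting $\mathcal A(I')$ have diameter less than $|I|=A|I'|$, so $I'$ is fine. There are thus arbitrarily short fine intervals. This is impossible for finitely many cells of positive diameter. □

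**Proof of Theorem 1.** We work on $\Omega_n$. Taylor's theorem gives $\|D^u(g-g_t)\|_t\lesssim\delta^{s-[u]}$. Choose $b\asymp\delta^s$ with $\|g-g_t\|_t\le b$, and put

$$Q=\hat P_t-g_t,\qquad\Delta=\|Q\|_t,\qquad e=\hat P_t-g.$$

By (11), it suffices to prove $\Delta\lesssim\delta^r+\zeta_t$. We may assume that $\Delta\ge Ab$ for a large constant $A\ge2/\kappa$.

Let $\tau=1$ if $\beta=0$, and $\tau=\|\sigma\|_t$ otherwise. Then $|\psi(x,v)|\gtrsim\min(1,|v|/\tau)$ on $t$. Let $\omega\le1$ be the supremum of $|\psi(x,v)|$ over $x\in t$ and $|v|\le2b$. We have

$$\tau\omega\lesssim\delta^\beta.\tag{12}$$

This is immediate if $\beta=0$. If $\beta>0$, Hölder continuity shows that either $\tau\lesssim\delta^\beta$ or $\sigma\ge\tau/2$ on $t$. In the latter case, Condition 6 gives $\tau\omega\lesssim b\lesssim\delta^\beta$.

Now take $W=Q$ in (10). Where $|Q|>b$, the functions $Q$ and $e$ have the same sign, so the integrand is non-negative. Where $|Q|>\kappa\Delta$, which has probability at least $\kappa$, the integrand is $\gtrsim\Delta\min(1,\Delta/\tau)$. Where $|Q|\le b$, it is at least $-b\omega$. Therefore

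$$\min(1,\Delta/\tau)\lesssim\zeta_t+(b/\Delta)\,\omega\Pr_t\{|Q(X)|\le b\}.$$

For $c$ small and $A$ large, this forces $\Delta<\tau$. Since $\tau\le1$, we obtain

$$\Delta\lesssim\zeta_t+\tau\omega\,(b/\Delta)\Pr_t\{|Q(X)|\le b\}.\tag{13}$$

The probability in (13) is $\lesssim(b/\Delta)^{\gamma/m}$, trivially with $\gamma=0$ in case (a), and by (8) with $\gamma=1$ in case (b). By (12), either $\Delta\lesssim\zeta_t$ or

$$\Delta^{2+\gamma/m}\lesssim\delta^\beta b^{1+\gamma/m}.$$

The latter says that $\Delta\lesssim\delta^{s_\gamma}$, which proves (a) and (b). Under Condition 4(b) we have $\omega\lesssim b$, and (13) gives $\Delta\lesssim\zeta_t+b$.

It remains to treat $d=1$. Suppose that $e$ has $m+1$ distinct zeros in $t$. By Rolle's theorem, for each $j\le m$ there is a point of $t$ where $e^{(j)}=0$, and there $|Q^{(j)}|\lesssim\delta^{s-j}$. Since $Q^{(m)}$ is constant, successive integration gives $\Delta\lesssim\delta^s$. This is impossible when $A$ is large.

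Thus $e$ has at most $m$ zeros. Let $z_1,\dots,z_k$ be those at which it changes sign, and choose $W=\pm\prod_{i\le k}\{(x-z_i)/\delta\}$ so that $We\ge0$ on $t$. Then $\|W\|_t\le1$. We have $|Q(z_i)|\le b\le\kappa\Delta/2$ and $\|Q'\|_t\lesssim\Delta/\delta$. Every point where $|Q|>\kappa\Delta$ is therefore at distance $\gtrsim\delta$ from all the $z_i$, so that $|W|\gtrsim1$ there. Now (10) and Condition 5 give $\min(1,\Delta)\lesssim\zeta_t$, and hence $\Delta\lesssim\zeta_t$. □

For the lower bounds we need the excess loss in model (3). Define

$$\ell(\sigma,e)=E\{\rho(\sigma Z-e)-\rho(\sigma Z)\}=\int_0^e\{\Pr(Z\le v/\sigma)-\alpha\}\,dv.$$

Then $R_t(P)=E_t\{\pi\ell(\sigma,P-g)+(1-\pi)\ell(1,P-g)\}$. For $0<\sigma\le1$,

$$\ell(1,e)\le\ell(\sigma,e)\asymp\min(|e|,e^2/\sigma),\qquad\rho(-e)-\sigma E|Z|\le\ell(\sigma,e)\le\rho(-e).\tag{14}$$

The first relations follow from the integral. The others follow from the subadditivity of $\rho$ and the identity $\rho(v)+\rho(-v)=|v|$.

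**Proof of Theorem 2.** Fix $\eta$ as in Proposition 3 and work on $\Omega_n$. By Proposition 2, all $h_k\asymp\delta$. Put $h=h_2$ and use the coordinates

$$z=x_1/h^\theta,\qquad y=x_2/h,\qquad w=(x_3/h_3,\dots,x_d/h_d).$$

Then $z$ ranges up to $L=h_1/h^\theta\asymp\delta^{1-\theta}$, which is large when $c$ is small. The cusp becomes $\mathcal E$, and the conditional law of $X$ becomes $L^{-\gamma}\nu$ restricted to $z\le L$. The definitions of $\theta$ and $s_\gamma$ give

$$h^{s-\theta\beta}\asymp L^{-(2m+\gamma-\beta)},\qquad L^{m+\gamma}\asymp\delta^{-(s_\gamma-\beta)},\qquad h^sL^m\asymp\delta^{s_\gamma}.\tag{15}$$

Write a polynomial as $P(x)=h^sp(z,y,w)$, and set $G(p)=L^\gamma h^{-s}R_t(P)$. Choose $B$ so that $J(p)\ge J(0)+1$ whenever $|p|\ge B$. We estimate $G$ uniformly over $|p|\le B$ by dividing the box into three regions.

On $\mathcal E$ we have $\sigma\le h^{s+1}$. By (14), this region contributes $J(p)+O(h)$.

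Off $\mathcal E$ we have $\sigma\ge(h^\theta D_0)^\beta$, where $D_0>0$ is the distance from $z$ to $[(1-\eta)y^\theta,y^\theta]$. By (14), the integrand of $G$ with respect to $\nu$ is non-negative there, and at most a constant times

$$\min\{|p-y^s|,\ h^{s-\theta\beta}(p-y^s)^2D_0^{-\beta}\}.$$

The part with $z\le2$ therefore contributes $o(1)$ as $\delta\to0$, by dominated convergence.

For $z>2$ we have $D_0\ge z/2$ and $(p-y^s)^2\lesssim a(p)^2z^{2m}+z^{2m-1}$. By (15), this part contributes at most a constant times

$$L^{-(2m+\gamma-\beta)}\int_2^L\{a(p)^2z^{2m}+z^{2m-1}\}\,z^{\gamma-1-\beta}\,dz\lesssim a(p)^2+L^{-1}.$$

Next, let $\hat G(p)=L^\gamma h^{-s}\{\hat R_t(P)-\hat R_t(0)+R_t(0)\}$. This convex function is minimized by the rescaled estimate $\hat p$. By (9) and (15), $|\hat G(p)-G(p)|\lesssim L^{m+\gamma}\zeta_t\lesssim c$ for $|p|\le B$. Thus there is a constant $c_1$ such that, for any given $\epsilon>0$ and all sufficiently small $c$,

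$$J(p)-\epsilon\le\hat G(p)\le J(p)+c_1a(p)^2+\epsilon,\qquad|p|\le B.\tag{16}$$

We now use convexity in the usual way; compare Pollard (1991). Let $p^*$ minimize $J$, so that $|p^*|<B$. Put

$$2H=\min_{a(p)=0}J(p)-J(p^*),$$

which is positive by Proposition 3. Choose $0<v<\min(1,H)$ with $c_1v(1+B)^2\le H/2$, and then $\epsilon<\min(1/2,vH/4)$. By (16), $\hat G(p)>\hat G(0)$ when $|p|=B$. Hence $|\hat p|<B$.

Suppose that $|a(\hat p)|\le v$. Deleting the term in $z^m$ from $\hat p$ changes $J$ by at most $v$, because $z\le1$ on $\mathcal E$ and $\nu(\mathcal E)\le1$. Thus $J(\hat p)\ge J(p^*)+H$. The polynomial $p_v=(1-v)\hat p+vp^*$ has $|a(p_v)|\le v(1+B)$. By (16) and the convexity of $J$,

$$\hat G(p_v)\le J(\hat p)-vH+c_1v^2(1+B)^2+\epsilon<J(\hat p)-\epsilon\le\hat G(\hat p).$$

This contradiction shows that $|a(\hat p)|>v$.

All coefficients of $\hat p$ are bounded by $B$. For $z\ge L/2$ and $L$ large, the term in $z^m$ therefore dominates, and $|\partial_z^j(\hat p-y^s)|\gtrsim L^{m-j}$ for $j\le m$. In the original coordinates this gives

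$$|\partial_1^j(\hat P_t-g)(x)|\gtrsim h^{s-j\theta}L^{m-j}=h^sL^mh_1^{-j}\asymp\delta^{s_\gamma-j},$$

as required. □

**Proof of Corollary 1.** One cell $t$ of $T_n$ is a corner box. By Condition 3, the event $\lambda_t\ge\lambda$ has probability as close to one as we wish, for small $\lambda$ and large $n$.

Since $y^s$ is not a polynomial of degree at most $m$, on this event $\|g-g_t\|_t\gtrsim h_2^s\gtrsim\delta^s$. Condition 1 therefore gives $\delta\to0$ in probability. Since $s_\gamma-\beta\le m$, Condition 2 gives $\zeta_t/\delta^{s_\gamma-\beta}\to0$ in probability. Both assertions now follow from (5). □

**Proof of Theorem 3.** On $\Omega_n$, for large $n$, all cells of all grids with $K\le K_n$ have $N_t\asymp n/K^d$, by Proposition 1(a). They also have $\lambda_t\gtrsim1$. Indeed, on a cube $E_t(\Theta^{\mathrm T}\Gamma_t)^2\gtrsim|\Theta|^2$. Integrating Proposition 1(b) over level sets shows that replacing $E_t$ by $\hat E_t$ changes the left side by $O(\zeta_t|\Theta|^2)$.

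Put $K_*=(n/\log n)^{1/(2s_1+d)}$, so that the asserted rate is $K_*^{-s_1}$. Theorem 1(b) with $K=\lceil K_*\rceil$ gives the upper bound.

For the lower bound, first let $K\le c_2K_*$, where $c_2$ is a small constant. Then

$$\zeta_t\lesssim K^{-s_1}(K/K_*)^{s_1+d/2}.$$

Theorem 2 therefore applies to the corner cell once $K$ exceeds a constant, and the error is $\gtrsim K^{-s_1}\gtrsim K_*^{-s_1}$. For the remaining bounded values of $K$, the error is bounded away from zero, because $g$ is not a polynomial of degree at most $m$ on the corner cell.

Now let $c_2K_*<K\le K_n$, and put $v=\epsilon K_*^{-s_1}$ for a small constant $\epsilon$. Optimality of the intercept in (1) implies that at most $\alpha N_t$ observations in $t$ have $Y_i<\hat P_t(X_i)$. Hence $\|\hat P_t-g\|_t>v$ whenever more than $\alpha N_t$ observations in $t$ have $Y_i<g(X_i)-v$. Call the latter event $F_t$.

Condition on covariates for which all $N_t\asymp n/K^d$. For each $K$, the events $F_t$ are then independent. There are $\gtrsim K^d$ cells in the region $x_1>1/2$, $x_2\le1/4$. In that region $\sigma\ge1/4$, so the conditional density is at most $2$. For such a cell, $F_t$ has probability at least

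$$\Pr\{\mathrm{Bin}(N_t,\alpha-2v)>\alpha N_t\}\gtrsim\exp(-c_3N_tv^2).$$

To obtain the last inequality, sum over the integers in $(\alpha N_t,\alpha N_t+N_t^{1/2}]$. By Stirling's formula, each has probability $\gtrsim N_t^{-1/2}\exp(-c_3N_tv^2)$.

Since $N_tv^2\lesssim\epsilon^2\log n$, we can choose $\epsilon$ so that each of these events has probability $\gtrsim K_*^{-d/2}$. The probability that none occurs is then at most $\exp(-c_4K_*^{d/2})$. The sum of this bound over $K\le K_n$ tends to zero. □

**Proof of Theorem 4.** By Condition 3, it suffices to work on $\Omega_n\cap\{\min_t\lambda_t\ge\lambda\}$ for an arbitrary fixed $\lambda>0$. Here $g-g_t$ is the $(m+1)$th power of the second coordinate of $x-\bar X_t$. By Proposition 2, $\|g-g_t\|_t\gtrsim\delta^{m+1}$. Conditions 1 and 2 thus allow us to assume that $\delta$ and $\zeta_t/\delta^m$ are as small as we wish for all cells.

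By Proposition 4, some cell $t$ contains an arc $\mathcal A([a,a'])$ with $a'-a\gtrsim\delta$. Take $P^*$ as in (7). On $t$ we have

$$|P^*-g|\le\delta^{m-1}|x_1-x_2^2|\lesssim\delta^m.$$

The first inequality and (14) give $R_t(P^*)\lesssim E_t\{(P^*-g)^2/\sigma\}\le\delta^{2m-2}$. Theorem 1(a), with $s=m+1$ and $\beta=0$, shows that $\|\hat P_t-P^*\|_t\lesssim\delta^{(m+1)/2}$. Since $\hat R_t(\hat P_t)\le\hat R_t(P^*)$, (9) yields

$$R_t(\hat P_t)\lesssim\delta^{2m-2}+\zeta_t\delta^{(m+1)/2}=\delta^{(3m+1)/2}\{\delta^{(m-5)/2}+\zeta_t/\delta^m\}.\tag{17}$$

Suppose now that $\|D^u(\hat P_t-g)\|_t\le c_m$ for all $[u]\le m$. Let $I$ be the middle half of $[a,a']$. By convexity, $t$ contains the region between the arc and its chord. This consists of the points $(y^2+v,y)$ with $0\le v\le(y-a)(a'-y)$. For small $\delta$, it includes all such points with $y\in I$ and $0<v\le\delta^{(m+1)/2}$.

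For each such $v$, consider

$$\phi_v(y)=\hat P_t(y^2+v,y)-y^{m+1},$$

a polynomial of degree at most $2m$. By the chain rule, $\phi_v^{(m+1)}(y)+(m+1)!$ is a linear combination of the values $D^u\hat P_t(y^2+v,y)$ with $u_1\ge1$ and $[u]\le m$. The coefficients are bounded in terms of $m$ alone. For these $u$ we have $D^ug=0$. Hence, for a suitable $c_m$, we have $|\phi_v^{(m+1)}|\ge1$ on $I$.

Rescaling $I$ and using the equivalence of norms on polynomials of degree at most $2m$, we obtain $\|\phi_v\|_I\gtrsim\delta^{m+1}$. By (8), $|\phi_v|\gtrsim\delta^{m+1}$ on at least half of $I$.

We have thus found a subset of $t$, of area $\gtrsim\delta\cdot\delta^{(m+1)/2}$, on which $|\hat P_t-g|\gtrsim\delta^{m+1}$ and $\sigma=v^2\le\delta^{m+1}$. By (14), the excess loss there is $\gtrsim\delta^{m+1}$. As $|t|\le\delta^2$, it follows that

$$R_t(\hat P_t)\gtrsim\delta^{(3m+1)/2}.$$

This contradicts (17), because $m\ge6$. □

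## Appendix B. A fit that needs no upper bound on the density

The check loss lets a small set of precise observations dominate the fit. This can be prevented by asking only that the residuals have a small $\alpha$th quantile in each of several large groups. The idea goes back to Brown and Mood (1951) and Hogg (1975). Its combination with a fine binning and a uniform-norm polynomial fit is due to Kane *et al.* (2017), who studied one covariate with outliers. We adapt it to the present cells.

For a cell with $\lambda_t>0$, put $\kappa_t=\lambda_t/(4q)$ and proceed as follows.

1. Cut $t$ into bins by a lattice of half-open cubes of side $\delta(t)\lambda_t^{3/2}/(8dq^{3/2})$.
2. Let $k_t$ be the number of bins that contain observations. Retain the bins that contain at least $\kappa_tN_t/k_t$ of them.
3. For a retained bin $A$ and a polynomial $P$, let $z_A(P)$ be the $\lceil\alpha N_A\rceil$th smallest of the residuals $Y_i-P(X_i)$ with $X_i\in A$.
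4. Let $\tilde P_t$ minimize $\Psi(P)=\max_A|z_A(P)|$, the maximum being over retained bins.

**Theorem 5.** *The minimum in step 4 is attained. Assume Condition 5, and let the dimension and the distribution of $X$ be arbitrary. For each $\lambda>0$ there is $c>0$ such that, with probability at least $1-2/n$, all cells with $\lambda_t\ge\lambda$ and $\zeta_t\le c$ satisfy*

$$\|D^u(\tilde P_t-g)\|_t\lesssim\delta(t)^{-[u]}\{\delta(t)^s+\zeta_t\},\qquad[u]\le m.$$

**Proof.** Let $Q=P-P'$ be a non-zero difference of polynomials. The discarded bins hold at most $\kappa_tN_t$ observations. By (11) with $\lambda=\lambda_t$, some retained bin $A$ contains a point where $|Q|>\kappa_t\|Q\|_t$.

By (11) and the choice of lattice, $Q$ varies by at most $\kappa_t\|Q\|_t/2$ on $A$. Replacing $P'$ by $P$ therefore moves all residuals in $A$ in the same direction, by at least that amount. Hence

$$\kappa_t\|P-P'\|_t/2\le|z_A(P)-z_A(P')|\le\Psi(P)+\Psi(P').$$

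The continuous function $\Psi$ thus tends to infinity with $\|P\|_t$, and so has a minimizer. The same inequality gives $\|\tilde P_t-g_t\|_t\le4\Psi(g_t)/\kappa_t$.

If $\lambda_t\ge\lambda$, then $k_t\lesssim1$, and each retained bin has $\zeta_A\lesssim\zeta_t$. Let $b=\|g-g_t\|_t$, and let $v$ be a sufficiently large constant multiple of $\zeta_t$. On $\Omega_n$, for small $c$, Condition 5 and Proposition 1(b) give

$$\widehat{\Pr}_A\{Y\le g_t(X)-b-v\}<\alpha\le\widehat{\Pr}_A\{Y\le g_t(X)+b+v\}.$$

Therefore $\Psi(g_t)\le b+v\lesssim\delta^s+\zeta_t$. The bounds for the derivatives follow from (11) and Taylor's theorem. □

On shrinking partitions that satisfy Conditions 2 and 3, this fit is therefore uniformly consistent for all derivatives up to order $m$, with Condition 5 in place of Condition 4. Suppose also that $X$ has a density bounded away from zero and infinity. The first paragraph of the proof of Theorem 3 then applies unchanged, and a grid with $K\asymp(n/\log n)^{1/(2s+d)}$ gives the optimal uniform rate $(\log n/n)^{s/(2s+d)}$.
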